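# The Exact Order of the Generalization Gap in Pixel-level Long-tail AUC Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pixel-level AUC losses counter class imbalance in semantic segmentation. For the AUCSeg loss on $N$ images, Han et al. (2024) announced a generalization rate of $\widetilde{\mathcal O}(\tau/\sqrt N)$, where $\tau$ measures the imbalance. Two features make this loss hard to analyze sharply: its terms are coupled within and across images, and every class is normalized by a random pixel count. We determine its worst-case expected generalization gap up to constants that depend only on the surrogate. The result holds for every label distribution, sample size, number of classes and entropy profile, with no logarithmic slack. Under the hypothesis of Han et al., it improves $\tau$ to $\tau^{1/4}$, which is the optimal exponent, and removes a term of their bound that does not vanish with $N$. We also show that, for large $N$, no other training objective has a better worst-case guarantee over the same hypothesis class.

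## 1 Introduction

In segmentation data, a few classes occupy most pixels, while the others appear rarely and at very uneven sizes. AUCSeg [1] addresses this with a one-vs-one AUC loss over the pooled pixels of all training images. Suppose there are $K$ classes and $k$ pixels per image. The analysis in [1] assumes, in its proof, that the $\ell_\infty$ covering numbers of the hypothesis class on $N$ images satisfy

$$\ln\mathcal N(\epsilon)\le A\epsilon^{-2}\ln(BNk/\epsilon+C).\tag{1}$$

Its Theorem 1 then bounds the generalization gap, with probability $1-\delta$, by

$$\frac8N+\frac{\tau\left(2\sqrt2+\frac{48\mu\ln N}{N}\right)}{\sqrt N}\sqrt{A\ln(2B\mu\tau Nk+C)}+3\left(\sqrt{\tfrac1{2N}}+K\sqrt{1-\tfrac1N}\right)\sqrt{\ln\tfrac{4K(K-1)}\delta}.$$

Here $\mu$ is a Lipschitz constant, and $\sqrt\tau$ is the largest ratio between the maximal and the mean size of a class. The last term does not tend to zero. Even without it, the bound asks for about $\tau^2$ images.

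Other available theory is of two kinds. Instance-level AUC bounds treat imbalance carefully but need independent examples. Structured prediction bounds allow dependent pixels but need a loss that is a sum over images. This leaves the following question:

> *What does pixel-level imbalance really cost in AUC generalization?*

We answer it by assigning each training image a weight, namely its share of the loss. The worst-case gap is an entropy integral of one norm of this weight vector. For the upper bound, we represent each mask by one random pixel and symmetrize with leave-one-out differences. The random normalizers then need no separate treatment. For the lower bound, we build a multiscale class that attains the integral for any prescribed label distribution.

The contributions are as follows.

- We give matching upper and lower bounds on the expected gap for every label distribution, together with a high-probability bound (Theorem 1).
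- Under (1), we obtain the rate $\widetilde{\mathcal O}(\tau^{1/4}/\sqrt N)$, so about $\sqrt\tau$ images suffice (Corollary 1). The exponent is optimal, although for many label distributions the true cost is far smaller (Section 5).
- We extend the bounds to the infinite-sample AUC risk and prove minimax optimality among proper learners (Propositions 1 and 2).

## 2 Related Work

### 2.1 Semantic Segmentation

The closest work is [1], whose loss and sampling model we adopt. Size-invariant AUC criteria for salient object detection are studied in [2, 3]. For structured prediction, factor graph complexities [4] and $\ell_\infty$ covers [5] give bounds for losses that average over independent examples. We know of no sharper bound than [1] for the pooled pixel-level loss, and of no lower bound for it.

### 2.2 AUC Optimization

Generalization for instance-level AUC goes back to [6, 7]. Imbalance-aware bounds are known for multiclass AUC [8] and Macro-AUC [9]. A square-root dependence on the inverse class prior is known for the balanced risk [10] and for estimating the optimal AUC [11]. The exponent in $\tau^{1/4}$ is the pixel-level counterpart of that dependence. Faster rates for the excess risk hold under additional variance conditions [10, 12], and an instance-level minimax lower bound appears in [13]. These works do not treat examples that contribute random numbers of dependent points to several classes.

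Maurer and Pontil [14] symmetrize nonlinear statistics using worst-case first and second differences. For our loss those differences can be of constant order, because one image may contain most of a class. We instead adapt the interpolation proof of Ivanisvili, van Handel and Volberg [15], which refines an inequality of Pisier. The norm we use is the $K$-functional that Montgomery-Smith [16] connected to Rademacher sums. We also use Dudley's chaining, Marton's coupling [17, 18] and Assouad's method. Drawing one point per cluster is the idea of within-cluster resampling [19].

## 3 Preliminaries

### 3.1 Segmentation Model

The training set consists of $N$ i.i.d. labeled images $Z_i=(X_i,Y_i)$, with $Y_i\in[K]^k$ and $K\ge2$. Dependence within an image is arbitrary. The law $\nu$ of $Y$ is the *label distribution*. Let $n_c(Y)$ count the pixels of class $c$, let $n^{(c)}_{\max}$ be its largest possible value, and assume $m_c=\mathbb E n_c>0$. Put

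$$S_c=\sum_{i=1}^N n_c(Y_i),\qquad \tau=\Big(\max_c\frac{n^{(c)}_{\max}}{S_c/N}\Big)^2,\qquad \kappa_c=\frac{\mathbb E n_c^2}{m_c^2},\qquad \bar\kappa=\frac1K\sum_c\kappa_c .$$

This is the $\tau$ used in the proof of [1]. The printed definition of the mean there omits the factor $1/N$.

A pixel is a pair $p=(X,u)$ with $u\in[k]$. A model $f$ assigns it scores $f^{(c)}(p)\in[0,1]$. To avoid measurability questions, hypothesis classes are countable.

**Definition 1.** Let $h:(0,\frac12]\to[1,\infty)$ be nonincreasing. A class $\mathcal F$ has *entropy profile* $h$ if the following holds for every $\epsilon$ and every set $T$ consisting of at most $K$ pixels from each of $N$ images. The arrays $(f^{(c)}(p))_{c\in[K],p\in T}$, $f\in\mathcal F$, can be covered by at most $e^{h(\epsilon)}$ closed $\ell_\infty$ balls of radius $\epsilon$.

A covering bound on $N$ whole images, such as (1), implies this condition.

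### 3.2 Pixel-level AUC Loss

Let $Q_{ci}$ be the uniform distribution on the class-$c$ pixels of image $i$. Set $a_{ci}=n_c(Y_i)/S_c$, with $0/0=0$, and $\hat P_c=\sum_i a_{ci}Q_{ci}$. Write $\operatorname{avg}$ for the average over the $K(K-1)$ ordered pairs $c\ne c'$. The loss is

$$\hat L(f)=\operatorname{avg}\hat L_{cc'}(f),\qquad \hat L_{cc'}(f)=\iint\ell\big(f^{(c)}(p)-f^{(c)}(p')\big)\,d\hat P_c(p)\,d\hat P_{c'}(p').$$

Pairs with an absent class contribute zero, as in the mini-batch loss of [1]. The quantity bounded in [1] is

$$G=\sup_{f\in\mathcal F}\big|\hat L(f)-\mathbb E\hat L(f)\big|.$$

**Assumption 1.** The surrogate $\ell:[-1,1]\to[-\mu,\mu]$ is $\mu$-Lipschitz. For lower bounds only, there is $\gamma>0$ with $\ell(t)-\ell(t')\ge\gamma(t'-t)$ whenever $-\frac12\le t\le t'\le\frac12$.

The square loss $(1-t)^2$ used by AUCSeg has $(\mu,\gamma)=(4,1)$. The hinge and exponential losses also qualify. The symbols $\lesssim$ and $\asymp$ hide universal constants.

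## 4 Sharp Generalization of Pixel-level AUC

We first define the image weights, then state the main bound, and finally compare with other training objectives. Appendix A lists the notation.

### 4.1 Image Weights

Write $a_c=(a_{ci})_{i\le N}$, and let $\hat K$ be the number of classes present in the sample. Define

$$a^{cc'}=\mathbf 1\{S_cS_{c'}>0\}\frac{a_c+a_{c'}}2,\qquad a=\operatorname{avg}a^{cc'}=\frac{\hat K-1}{K(K-1)}\sum_c a_c .$$

When all classes are present, $a_i$ is the fraction of a class that lies in image $i$, averaged over classes. For $b\in\mathbb R_+^N$ and $s>0$, put

$$\Lambda(b,s)=\max\{\langle b,q\rangle:\ q\in[0,1]^N,\ \|q\|_2\le s\}.$$

Our complexity measure is

$$\Psi=\int_0^{1/2}\Phi\big(\sqrt{h(\epsilon)}\big)\,d\epsilon,\qquad\text{where }\Phi(s)=\mathbb E\Lambda(a,s).$$

It depends only on $\nu$, $N$ and $h$.

### 4.2 Generalization Bound

Both results of this subsection are proved in Appendix B.

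**Theorem 1 (Exact order of the gap).** *Fix any $N$, $K$, $k$, $\nu$ and $h$.*

*(a) For every data distribution with label distribution $\nu$ and every class with entropy profile $h$,*
$$\mathbb EG\le288\pi\,\mu\,\Psi .$$

*(b) For every class and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$G\le5\,\mathbb EG+40\mu\,\Lambda(a,s)+200\mu\,\Phi(s),\qquad s=\sqrt{2\ln(1/\delta)}.$$

*(c) There are a data distribution with label distribution $\nu$ and a finite class with entropy profile $h$ such that*
$$\mathbb EG\ge\gamma\,\Psi/8 .$$
*The covers of this class are valid on all pixels of all images at once.*

**Corollary 1 (Bound in terms of $\tau$).** *Assume (1) with $B,C\ge1$, either for $\mathcal F$ or for each score channel separately. Let $D=\max\{1,A\ln(BN^2k+C)\}$ and $\psi(x)=\sqrt x\ln(e+1/x)$. Then*
$$\mathbb EG\lesssim\mu\,\psi(D\bar\kappa/N),$$
*and with probability at least $1-\delta$,*
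$$G\lesssim\frac{\mu\,\tau^{1/4}}{\sqrt N}\left(\sqrt D\,\ln\Big(e+\frac N{D\sqrt\tau}\Big)+\sqrt{\ln\frac2\delta}\right).$$

**Remark 1.** If the largest mask of a class is 100 times its mean, the imbalance factor falls from $10^4$ to $10$. The confidence term now vanishes with $N$ and has no factor $K$ or $\ln K$. The expectation bound involves only second moments of mask sizes, averaged over classes.

**Remark 2.** Definition 1 involves at most $N\min(k,K)$ pixels. Suppose (1) holds on arbitrary sets of $n$ pixels with $n$ in place of $Nk$, as it does for norm-bounded linear scores [20]. Then $k$ can be replaced by $\min(k,K)$ in $D$, so the logarithmic cost of high resolution disappears as well.

### 4.3 Optimality of the Training Objective

**Motivation.** Because its normalizers are random, $\hat L$ is a biased estimate of the loss on an infinite test set. That loss, $L$, is obtained by replacing each $\hat P_c$ with $P_c=\mathbb E[n_c(Y_1)Q_{c1}]/m_c$. One may also ask whether reweighting or discarding images would estimate $L$ better. The following propositions, proved in Appendix C, address both points.

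**Proposition 1.** *For every $f$, $|\mathbb E\hat L(f)-L(f)|\le56\mu\bar\kappa/N$. Hence any minimizer $\hat f$ of $\hat L$ over a class with entropy profile $h$ satisfies*
$$\mathbb EL(\hat f)-\inf_{\mathcal F}L\lesssim\mu(\Psi+\bar\kappa/N).$$

**Proposition 2.** *Fix $N$, $\nu$ and $h$, and let $\mathcal F$ be the class of Theorem 1(c). For every learner with output $\hat f\in\mathcal F$, some data distribution with label distribution $\nu$ gives*
$$\mathbb EL(\hat f)-\min_{\mathcal F}L\ge\frac\gamma{48}\Big(\Psi-\frac{6\bar\kappa}N\Big).$$
*For every estimator $\tilde L$, some such distribution makes $\mathbb E\sup_{\mathcal F}|\tilde L-L|$ at least half this value. If $N\ge900\bar\kappa^2$, then $6\bar\kappa/N\le\Psi/2$.*

**Discussions.** For $N\ge900\bar\kappa^2$, minimizing the AUCSeg loss is therefore minimax optimal among proper learners, up to a factor $\mathcal O(\mu/\gamma)$. The lower bounds are worst-case over hypothesis classes and image contents. They do not exclude faster rates for a particular network, or for learners that output models outside $\mathcal F$.

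## 5 Examples

We evaluate the bounds analytically for three label distributions.

### 5.1 Co-occurring Tail Classes

Let $k\ge K-1$ and $\rho\ge2$. With probability $1/\rho$, let $Y$ be a fixed map containing exactly the classes $2,\dots,K$. Otherwise let all pixels have class 1. Then $\bar\kappa\asymp\rho$.

Suppose $B,C\ge1$, $D=A\ln(BN^2k+C)\ge1$ and $N\ge8D\rho$. By Chebyshev's inequality, the number $M$ of tail images lies in $[\frac N{2\rho},\frac{3N}{2\rho}]$ with probability at least $\frac12$. On this event $\sqrt\tau\asymp\rho$, and each tail image has $a_i\ge1/(2M)$. Taking $q_i=\min(1,s/\sqrt M)$ on those images gives $\Phi(s)\gtrsim\min(1,s\sqrt{\rho/N})$.

The profile $h(\epsilon)=D/(2\epsilon^2)$ obeys (1), because $BN^2k+C\le(BNk+C)^2$. Theorem 1(c) now gives
$$\mathbb EG\gtrsim\gamma\,\psi(D\rho/N).$$
Thus both the exponent $1/4$ and the logarithm in Corollary 1 are necessary.

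### 5.2 Classes in Separate Images

Let each image have a single, uniformly random class. Then $\tau\ge K^2$ and $\bar\kappa=K$. If $N\ge4K\ln N$, however, Lemma 7 gives $\Phi(s)\le3s/\sqrt N$ for $s\ge1$. A class with profile $D/\epsilon^2$ therefore has $\mathbb EG\lesssim\mu\,\psi(D/N)$.

Section 5.1 with $\rho=K$ has the same order of $\tau$ and $\bar\kappa$, yet its gap is about $\sqrt K$ times larger. So the gap depends on which classes occur together, which $\Psi$ records and $\tau$ does not.

### 5.3 Rare Close-ups

Let $K=2$ and $k\ge2$. Class 2 occupies one pixel, except that with probability $k^{-2}$ it fills the image. As $N\to\infty$, $\tau$ tends to a limit of at least $k^2/4$, whereas $\bar\kappa\le2$. Corollary 1 shows that this imbalance costs only a constant factor in expectation.

## 6 Conclusion

The worst-case generalization gap of the pixel-level AUC loss has order $\Psi$ for every label distribution and entropy profile. In terms of the imbalance index of [1], the optimal factor is $\tau^{1/4}$. We have not optimized numerical constants. Like the theorem it improves, our analysis concerns the full-sample loss and does not cover memory bank augmentation.

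## Appendix A: Symbol Definitions

| Symbol | Meaning |
|---|---|
| $n_c,\ m_c,\ S_c$ | Class size in one image, its expectation, and its sample total |
| $a_c,\ a^{cc'},\ a$ | Image weights for a class, a class pair, and the whole loss |
| $\Lambda,\ \Phi,\ \Psi$ | Weight norm, its expectation, and the entropy integral |
| $W$ | $\frac1K\sum_c n_c(Y)/m_c$, with $\mathbf W=(W(Y_i))_{i\le N}$ |
| $r$ | $\frac1K\sum_c e^{-N/(8\kappa_c)}$ |
| Superscript $-I$ or $-i$ | Quantity recomputed after deleting these images |
| $\lVert\cdot\rVert$ for a signed measure | Total mass of its absolute value |

## Appendix B: Generalization Bounds and Their Proofs

### B.1 Preliminary Lemmas

**Lemma 1.** *For $b\in\mathbb R_+^N$:*

1. *$\Lambda(b,s)=\min\{\|u\|_1+s\|w\|_2:\ b=u+w,\ u,w\ge0\}\le\min\{\|b\|_1,s\|b\|_2\}$, and $\Lambda(b,1)=\|b\|_2$.*
2. *$\Lambda$ is monotone in both arguments and sublinear in $b$, and $\Lambda(b,\lambda s)\le\lambda\Lambda(b,s)$ for $\lambda\ge1$.*
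3. *$\langle b,q\rangle\le(1+\|q\|_2/s)\Lambda(b,s)$ for all $q\in[0,1]^N$.*

*Proof.* The support function of the intersection of an $\ell_\infty$ ball and an $\ell_2$ ball is the infimal convolution of their support functions. Clipping each $w_i$ to $[0,b_i]$ increases neither norm, which gives the formula in 1. For $s=1$, take $q=b/\|b\|_2$. The other claims follow from the definition by rescaling $q$. ∎

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_N$ be independent and centered with variance $\sigma^2$. Let $V\subset\mathbb R^N$ be finite, with $|v_i|\le b_i$ for all $v\in V$. Then*
$$\mathbb E\max_{v\in V}|\langle\zeta,v\rangle|\le2\sigma\Lambda(b,s),\qquad s=\sqrt{2\ln(2|V|)}.$$

*Proof.* Symmetrization replaces $\zeta_i$ by $\varepsilon_i\zeta_i$, with independent uniform signs $\varepsilon_i$, at the cost of a factor 2. Take the optimal $b=u+w$ from Lemma 1, and split each $v_i$ in the proportions $u_i:w_i$. Condition on $\zeta$. The first part contributes at most $\sum_i|\zeta_i|u_i$. By the sub-Gaussian maximal inequality, the second contributes at most $s(\sum_i\zeta_i^2w_i^2)^{1/2}$. The expectations of these bounds are at most $\sigma\|u\|_1$ and $\sigma s\|w\|_2$. ∎

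**Lemma 3.** *Let $J_i$ be uniform on $[d]$ and $\xi_i$ be uniform signs, all independent. For $b\in\mathbb R_+^N$,*
$$\mathbb E\sum_{l=1}^d\Big|\sum_{i:J_i=l}b_i\xi_i\Big|\ge\tfrac12\Lambda(b,\sqrt d).$$

*Proof.* Let $q$ attain $\Lambda(b,\sqrt d)$, and put $R_i=\sum_{i':J_{i'}=J_i}q_{i'}^2$. Then $\mathbb ER_i\le1+\|q\|_2^2/d\le2$. Khinchin's inequality states that $\mathbb E|\sum x_i\xi_i|\ge\|x\|_2/\sqrt2$ [21]. Applying it in each cell, followed by Cauchy–Schwarz, bounds the left side below by
$$\frac1{\sqrt2}\,\mathbb E\sum_l\Big(\sum_{i:J_i=l}b_i^2\Big)^{1/2}\ge\frac1{\sqrt2}\sum_{i:q_i>0}b_iq_i\,\mathbb ER_i^{-1/2}.$$
Jensen's inequality gives $\mathbb ER_i^{-1/2}\ge1/\sqrt2$. ∎

**Lemma 4 (Marton's coupling [17, 18]).** *Let $P=\bigotimes_iP_i$ be a product law on standard Borel spaces, and let $Q\ll P$. There is a coupling of $\mathbf Z\sim P$ and $\mathbf Z'\sim Q$ for which $q_i=\mathbb P(Z_i\ne Z_i'\mid\mathbf Z)$ and $q_i'=\mathbb P(Z_i\ne Z_i'\mid\mathbf Z')$ satisfy*
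$$\mathbb E\|q\|_2^2+\mathbb E\|q'\|_2^2\le2\,\mathrm{KL}(Q\|P).$$

*Proof.* At step $i$, given the past, couple $P_i$ and $Q(\cdot\mid Z'_{<i})=g_iP_i$ maximally. Given the past and $Z_i$, the probability of disagreement is $(1-g_i(Z_i))_+$. Given the past and $Z_i'$, it is $(1-1/g_i(Z_i'))_+$.

Given the first $i$ pairs, $Z_{>i}$ has a fixed law, and the law of $Z'_{>i}$ depends only on $Z'_{\le i}$. Later coordinates can therefore be dropped from the conditioning in $q_i$ and $q_i'$. By Jensen's inequality and Taylor's formula,
$$\mathbb E(q_i^2+q_i'^2)\le\mathbb E\int\frac{(g_i-1)^2}{\max(1,g_i)}\,dP_i\le2\,\mathbb E\int(g_i\ln g_i-g_i+1)\,dP_i .$$
Sum over $i$ and use the chain rule for relative entropy. ∎

### B.2 Key Lemmas

**Lemma 5 (Deleting images).** *For $I\subseteq[N]$, and for arbitrary probability measures $Q_{ci}$,*
$$\big\|\hat P_c\otimes\hat P_{c'}-\hat P_c^{-I}\otimes\hat P_{c'}^{-I}\big\|\le4\sum_{i\in I}a_i^{cc'} .$$
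*In particular, $|\hat L(f)-\hat L^{-I}(f)|\le4\mu\sum_{i\in I}a_i$.*

*Proof.* If $S_cS_{c'}=0$, both products vanish. Otherwise use the identity
$$\hat P_c-\hat P_c^{-I}=\sum_{i\in I}a_{ci}\big(Q_{ci}-\hat P_c^{-I}\big),\tag{2}$$
which also holds when the deletion removes the whole class. Its right side has norm at most $2\sum_{i\in I}a_{ci}$. All four measures have mass at most one, so changing one factor at a time proves the claim. ∎

**Lemma 6 (Leave-one-out symmetrization).** *Let $\mathbf Z$ have independent coordinates. For $f$ in a countable set, let $F_f$ and $F_f^{-i}$ be uniformly bounded functions of $\mathbf Z$, with $F_f^{-i}$ not depending on $Z_i$. Let $\beta_i$ be i.i.d. Bernoulli$(t)$, independent of $\mathbf Z$, and put $\zeta_i^t=\frac{\beta_i-t}{t(1-t)}$. Then*
$$\mathbb E\sup_f|F_f-\mathbb EF_f|\le\int_0^1\mathbb E\sup_f\Big|\sum_i\zeta_i^t\,(F_f-F_f^{-i})(\mathbf Z)\Big|\,dt .$$

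*Proof.* We adapt the argument of [15]. Let $\mathbf Z'$ be an independent copy of $\mathbf Z$. Let $\mathbf Z^\beta$ take coordinate $i$ from $\mathbf Z$ if $\beta_i=1$, and from $\mathbf Z'$ otherwise. Differentiating the Bernoulli probabilities gives
$$\frac d{dt}\mathbb E_\beta F_f(\mathbf Z^\beta)=\mathbb E_\beta\sum_i\zeta_i^tF_f(\mathbf Z^\beta).$$
Since $F_f^{-i}(\mathbf Z^\beta)$ does not depend on $\beta_i$, we have $\mathbb E_\beta[\zeta_i^tF_f^{-i}(\mathbf Z^\beta)]=0$. Hence
$$F_f(\mathbf Z)-F_f(\mathbf Z')=\int_0^1\mathbb E_\beta\sum_i\zeta_i^t\,(F_f-F_f^{-i})(\mathbf Z^\beta)\,dt .$$
Take absolute values, suprema and expectations. By Jensen's inequality, the left side is then at least $\mathbb E\sup_f|F_f-\mathbb EF_f|$. For every fixed $\beta$, the vector $\mathbf Z^\beta$ has the law of $\mathbf Z$. Thus $(\beta,\mathbf Z^\beta)$ has the law of $(\beta,\mathbf Z)$, which gives the stated right side. ∎

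**Lemma 7 (Size of the weights).** *We have $r\le3\bar\kappa/N$, $\ \mathbb P(S_c<Nm_c/2)\le e^{-N/(8\kappa_c)}$, and*
$$\mathbb E\|a_c\|_2^2\le\frac{7\kappa_c}N,\qquad\Phi(s)\le\frac2N\mathbb E\Lambda(\mathbf W,s)+r .$$

*Proof.* For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. Hence $\mathbb Ee^{-\lambda n_c/m_c}\le e^{-\lambda+\lambda^2\kappa_c/2}$. Chernoff's method with $\lambda=1/(2\kappa_c)$ gives the tail bound. Moreover, $e^{-N/(8\kappa_c)}\le8\kappa_c/(eN)\le3\kappa_c/N$.

If $S_c\ge Nm_c/2$, then $a_{ci}\le2n_c(Y_i)/(Nm_c)$. In all cases $\|a_c\|_2\le\|a_c\|_1\le1$. Therefore $\mathbb E\|a_c\|_2^2\le4\kappa_c/N+3\kappa_c/N$. Likewise, coordinatewise,
$$a\le\frac2N\mathbf W+\frac1K\sum_c\mathbf 1\{S_c<Nm_c/2\}\,a_c .$$
The last vector has expected $\ell_1$ norm at most $r$, and Lemma 1 finishes the proof. ∎

We now construct the class used in the lower bounds. For $j\ge0$, let $\alpha_j$ be the length of the interval
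$$\mathcal E_j=\{\epsilon\in(0,\tfrac12]:\ 4^j\le h(\epsilon)<4^{j+1}\}.$$
Then $\sum_j\alpha_j=\frac12$. On $\mathcal E_j$ we have $\Phi(\sqrt h)\le2\Phi(2^j)$. We can therefore fix a finite $m$ with
$$\sum_{j=0}^m\alpha_j\Phi(2^j)\ge\Psi/4 .\tag{3}$$

Let the image $X$ encode the tuple $(Y,(J_j,\xi_j)_{j\le m})$, where $J_j\in[4^j]$ and $\xi_j\in\{\pm1\}$. There are finitely many such tuples, so they can be identified with real-valued images. On all other images, set every score to $\frac12$. For each sign array $\omega=(\omega_{jl})_{j\le m,\,l\in[4^j]}$, define
$$g_\omega(X)=\sum_{j=0}^m\alpha_j\,\omega_{j,J_j}\,\xi_j,\qquad f_\omega^{(c)}(X,u)=\tfrac12+\mathbf 1\{Y_u=c\}\,g_\omega(X).$$
These scores lie in $[0,1]$. For $t\in[-1,1]^{m+1}$, let $R(t)=\mathbb E\,\ell(\sum_j\alpha_j\eta_j)$, where the $\eta_j$ are independent signs with means $t_j$.

**Lemma 8 (The hard class).** *The class $\{f_\omega\}$ has entropy profile $h$, with covers in the uniform norm. It satisfies*
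$$\hat L(f_\omega)=\sum_ia_i\,\ell(g_\omega(X_i)),\qquad L(f_\omega)=\mathbb E[W\ell(g_\omega(X))].$$
*If $t\le t'$ coordinatewise, then $R(t)-R(t')\ge\gamma\sum_j\alpha_j(t_j'-t_j)$.*

*Proof.* Let $\epsilon\in\mathcal E_j$. The intervals $\mathcal E_{j'}$ with $j'>j$ are disjoint subsets of $(0,\epsilon)$. Dropping the levels above $j$ therefore changes each score by at most $\epsilon$. The number of truncated functions is at most
$$2^{1+4+\dots+4^j}\le e^{4^j}\le e^{h(\epsilon)}.$$

If $p$ is a class-$c$ pixel of image $X$, and $p'$ is any pixel of another class, then $f_\omega^{(c)}(p)-f_\omega^{(c)}(p')=g_\omega(X)$. This gives both formulas for the loss. For the last claim, couple the signs monotonically and apply Assumption 1. ∎

### B.3 Proof of the Main Result

**Theorem 1 (restated).** *(a) $\mathbb EG\le288\pi\mu\Psi$. (b) With probability at least $1-\delta$, $G\le5\mathbb EG+40\mu\Lambda(a,s)+200\mu\Phi(s)$, where $s^2=2\ln(1/\delta)$. (c) Some instance with the prescribed $\nu$ and $h$ has $\mathbb EG\ge\gamma\Psi/8$.*

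**Proof of (a).** *Step 1: one pixel per mask.* For each $(c,i)$ with $n_c(Y_i)>0$, independently draw $p_{ci}\sim Q_{ci}$. Let $\hat L^\circ$ be the loss with $Q_{ci}$ replaced by the point mass at $p_{ci}$, keeping the weights $a_{ci}$.

For $c\ne c'$, the pixels $p_{ci}$ and $p_{c'i'}$ are conditionally independent, even when $i=i'$. Thus $\mathbb E[\hat L^\circ(f)\mid\mathbf Z]=\hat L(f)$, and Jensen's inequality gives
$$\mathbb EG\le\mathbb E\sup_f|\hat L^\circ(f)-\mathbb E\hat L^\circ(f)| .$$
The images together with their drawn pixels are still independent. Lemma 6 therefore yields
$$\mathbb EG\le\int_0^1\mathbb E\sup_f\Big|\sum_i\zeta_i^t\Delta_i(f)\Big|\,dt,\qquad\Delta_i=\hat L^\circ-(\hat L^\circ)^{-i}.\tag{4}$$

*Step 2: chaining.* Condition on the images and on $T=\{p_{ci}\}$. The set $T$ has at most $K$ pixels from each image. Each $\Delta_i$ depends on $f$ only through its score array on $T$, and is defined for every array $x\in[0,1]^{K\times T}$. By Lemma 5,
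$$|\Delta_i(x)|\le4\mu a_i,\qquad|\Delta_i(x)-\Delta_i(x')|\le8\mu a_i\|x-x'\|_\infty .\tag{5}$$
The second bound holds because the two integrands differ by at most $2\mu\|x-x'\|_\infty$.

Write $\sigma^2=1/(t(1-t))$ for the variance of $\zeta_i^t$. Put $\lambda(\epsilon)=\Lambda(a,\sqrt{h(\epsilon)})$, which is nonincreasing.

Let $\mathcal C_1$ consist of the constant array $\frac12$. For $j\ge2$, let $\mathcal C_j$ be a $2^{-j}$-cover of size at most $e^{h(2^{-j})}$, with entries clipped to $[0,1]$. Let $x_j(f)$ be a point of $\mathcal C_j$ nearest to the array of $f$. By (5),
$$\Delta_i(f)=\Delta_i(\tfrac12)+\sum_{j\ge2}\big[\Delta_i(x_j(f))-\Delta_i(x_{j-1}(f))\big].$$

The first term contributes at most $4\mu\sigma\|a\|_2\le16\mu\sigma\int_{1/4}^{1/2}\lambda$ to the conditional expected supremum.

At level $j$ there are at most $e^{2h(2^{-j})}$ increment vectors. Their $i$-th coordinates are bounded by $24\mu2^{-j}a_i$. Since $2\ln(2e^{2h})\le9h$ for $h\ge1$, Lemmas 1 and 2 bound the contribution of this level by
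$$144\,\mu\sigma\,2^{-j}\lambda(2^{-j})\le288\,\mu\sigma\int_{2^{-j-1}}^{2^{-j}}\lambda .$$

The total is at most $288\mu\sigma\int_0^{1/2}\lambda$, whose expectation is $288\mu\sigma\Psi$. Insert this in (4) and use $\int_0^1(t(1-t))^{-1/2}dt=\pi$. ∎

**Proof of (b).** Suppose two samples $\mathbf z,\mathbf z'$ differ exactly on $I$. They coincide after $I$ is deleted, so Lemma 5 gives
$$|G(\mathbf z)-G(\mathbf z')|\le4\mu\sum_{i\in I}\big(a_i(\mathbf z)+a_i(\mathbf z')\big).\tag{6}$$

Let $\mathcal B$ be the event that the claimed bound fails, and suppose $\mathbb P(\mathcal B)>\delta$. Apply Lemma 4 with $Q=\mathbb P(\cdot\mid\mathcal B)$, whose relative entropy is at most $s^2/2$. Then $\mathbb E\|q\|_2\le s$ and $\mathbb E\|q'\|_2\le s$.

Let $I=\{i:Z_i\ne Z_i'\}$. By Lemma 1,
$$\mathbb E\Big[\sum_{i\in I}a_i(\mathbf Z)\,\Big|\,\mathbf Z\Big]=\langle a(\mathbf Z),q\rangle\le(1+\|q\|_2/s)\,\Lambda(a(\mathbf Z),s),$$
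and the same holds for $\mathbf Z'$ and $q'$. By Markov's inequality, applied conditionally for the first two, each of the following fails with probability at most $\frac15$:
$$\sum_{i\in I}a_i(\mathbf Z)\le10\Lambda(a(\mathbf Z),s),\qquad\sum_{i\in I}a_i(\mathbf Z')\le10\Lambda(a(\mathbf Z'),s),$$
$$G(\mathbf Z)\le5\,\mathbb EG,\qquad\Lambda(a(\mathbf Z),s)\le5\Phi(s).$$
With positive probability all four hold. Then (6) gives
$$G(\mathbf Z')\le5\,\mathbb EG+200\mu\Phi(s)+40\mu\Lambda(a(\mathbf Z'),s).$$
This contradicts the fact that $\mathbf Z'\in\mathcal B$ almost surely. ∎

**Proof of (c).** Use the class of Lemma 8. Let $Y\sim\nu$, and let all $J_j,\xi_j$ be uniform and independent of each other and of $Y$. Then $\mathbb E\hat L(f_\omega)=R(0)\,\mathbb E\|a\|_1$ for every fixed $\omega$.

Write $J_{ij},\xi_{ij}$ for the variables of image $i$. With $\operatorname{sign}(0)=1$, choose
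$$\hat\omega_{jl}=\operatorname{sign}\sum_{i:J_{ij}=l}a_i\xi_{ij}.$$
Condition on all labels and all $J_{ij}$. For fixed $i$, the signs $\hat\omega_{j,J_{ij}}\xi_{ij}$ are independent across $j$, since each uses only level $j$. Their means $t_{ij}$ are nonnegative, since $\hat\omega_{j,J_{ij}}$ is nondecreasing in $\xi_{ij}$. Lemmas 8 and 3, followed by (3), give
$$\begin{aligned}\mathbb EG&\ge\mathbb E\sum_ia_i\big(R(0)-R(t_{i\cdot})\big)\ge\gamma\sum_{j\le m}\alpha_j\,\mathbb E\sum_ia_it_{ij}\\&=\gamma\sum_{j\le m}\alpha_j\,\mathbb E\sum_{l}\Big|\sum_{i:J_{ij}=l}a_i\xi_{ij}\Big|\ge\frac\gamma2\sum_{j\le m}\alpha_j\Phi(2^j)\ge\frac{\gamma\Psi}8 .\qquad∎\end{aligned}$$

### B.4 Proof of Corollary 1

Each channel has entropy profile $h(\epsilon)=\max\{1,A\epsilon^{-2}\ln(BNk/\epsilon+C)\}$. This is at most $D/\epsilon^2$ for $\epsilon\ge1/N$.

The term $\hat L_{cc'}$ uses only channel $c$. By Lemma 5, the proof of Theorem 1(a) applies to it with $a^{cc'}$ in place of $a$. Lemmas 1 and 7 give
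$$\Phi(s)\le\operatorname{avg}\mathbb E\Lambda(a^{cc'},s)\le\min\big\{1,\ s\sqrt{7\bar\kappa/N}\big\}.\tag{7}$$
Put $\vartheta=\sqrt{7D\bar\kappa/N}$, and note that $\vartheta\ge1/N$. Averaging the bounds for the pairs gives
$$\mathbb EG\lesssim\mu\int_0^{1/2}\min(1,\vartheta/\epsilon)\,d\epsilon\lesssim\mu\,\psi(D\bar\kappa/N).$$

For the second claim, let $\rho=\max_cn^{(c)}_{\max}/m_c$, attained at $c^*$. Then $\bar\kappa\le\rho$. The variables $V_i=n_{c^*}(Y_i)/n^{(c^*)}_{\max}$ lie in $[0,1]$ and have mean $1/\rho$. Hence $\mathbb Ee^{\sum_iV_i}\le e^{2N/\rho}$. With probability at least $1-\delta/2$,
$$N/\sqrt\tau\le\sum_iV_i\le2N/\rho+\ln(2/\delta).$$

If $\ln(2/\delta)\ge N/(2\sqrt\tau)$, the claim follows from $G\le2\mu$. Otherwise this event gives $\bar\kappa\le\rho\le4\sqrt\tau$. We also always have $\|a\|_2^2\le\|a\|_\infty\le\sqrt\tau/N$. Apply Theorem 1(b) with $\delta/2$, and use (7), Lemma 1 and the fact that $\psi$ is increasing. ∎

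## Appendix C: Proofs of the Propositions

### C.1 Proof of Proposition 1

Consider a sample of size $n$, and put $U_{ci}=\hat P_c-\hat P_c^{-i}$. Identity (2) gives $\|U_{ci}\|\le2a_{ci}$ and
$$\sum_iU_{ci}=\hat P_c-\sum_ia_{ci}\hat P_c^{-i}=\sum_ia_{ci}U_{ci}.$$
Hence $\|\sum_iU_{ci}\|\le2\|a_c\|_2^2$. Now expand
$$\hat P_c\otimes\hat P_{c'}-\hat P_c^{-i}\otimes\hat P_{c'}^{-i}=U_{ci}\otimes\hat P_{c'}+\hat P_c\otimes U_{c'i}-U_{ci}\otimes U_{c'i}.$$
The sum of these measures over $i$ has norm at most
$$2\|a_c\|_2^2+2\|a_{c'}\|_2^2+4\langle a_c,a_{c'}\rangle\le4\|a_c\|_2^2+4\|a_{c'}\|_2^2 .$$

Let $L_n=\mathbb E\hat L(f)$ at sample size $n$. By Lemma 7,
$$n\,|L_n-L_{n-1}|=\Big|\mathbb E\sum_i\big(\hat L(f)-\hat L^{-i}(f)\big)\Big|\le\frac{56\mu\bar\kappa}n .$$
Each $\hat L_{cc'}(f)$ is a bounded V-statistic divided by $(S_c/n)(S_{c'}/n)$. The law of large numbers and bounded convergence therefore give $L_n\to L(f)$. Summing over $n>N$, with $\sum_{n>N}n^{-2}\le1/N$, proves the first claim.

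The second claim follows from Theorem 1(a) and $L(\hat f)-\inf_{\mathcal F}L\le2\sup_{\mathcal F}|\hat L-L|$. ∎

### C.2 Proof of Proposition 2

*The distributions.* For each $j\le m$, let $q$ attain $\Lambda(\mathbf W,2^j)$, as a function of $N$ labels drawn from $\nu$. Let $\iota$ be an independent uniform index in $[N]$. Define the deterministic function $v_j(y)=\mathbb E[q_\iota\mid Y_\iota=y]$. Jensen's inequality and Lemma 7 give
$$0\le v_j\le1,\qquad\mathbb Ev_j^2\le\frac{4^j}N,\qquad\mathbb E[Wv_j]=\frac{\mathbb E\Lambda(\mathbf W,2^j)}N\ge\frac{\Phi(2^j)-r}2.\tag{8}$$

For a sign array $\theta$, define $\mathbb P_\theta$ as follows. Draw $Y\sim\nu$. Given $Y$, draw the pairs $(J_j,\xi_j)$ independently, with $J_j$ uniform and
$$\mathbb E[\xi_j\mid Y,J_j]=\theta_{j,J_j}\,v_j(Y)/4 .$$

*The cost of wrong signs.* Let $e_j$ be the fraction of level-$j$ entries on which $\omega$ and $\theta$ differ. Given $Y$, the signs $\omega_{j,J_j}\xi_j$ are independent with means $v_j(Y)(1-2e_j)/4$. By Lemma 8, under $\mathbb P_\theta$,
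$$L(f_\omega)-L(f_\theta)\ge\frac\gamma2\sum_{j\le m}\alpha_j\,e_j\,\mathbb E[Wv_j].\tag{9}$$

*Indistinguishability.* Suppose $\theta$ and $\theta'$ differ in one entry at level $j$, and put $x=v_j(Y)/4\le\frac14$. The relative entropy between the two sample laws is
$$\frac N{4^j}\,\mathbb E\Big[x\ln\frac{1+x}{1-x}\Big]\le\frac N{4^j}\cdot\frac83\,\mathbb Ex^2\le\frac16 .$$
By Pinsker's inequality, their total variation distance is less than $\frac13$. Under a uniform prior on $\theta$, any learner therefore gets each entry wrong with probability at least $\frac13$. By (9), (8) and (3), its average excess risk is at least
$$\frac\gamma{12}\sum_{j\le m}\alpha_j\big(\Phi(2^j)-r\big)\ge\frac\gamma{48}(\Psi-2r)\ge\frac\gamma{48}\Big(\Psi-\frac{6\bar\kappa}N\Big).$$
Some $\theta$ attains at least this average. For an estimator $\tilde L$, apply the result to its minimizer over $\mathcal F$, whose excess risk is at most $2\sup_{\mathcal F}|\tilde L-L|$.

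*The remainder.* Since $h\ge1$,
$$\Psi\ge\tfrac12\,\mathbb E\|a\|_2\ge\frac{\mathbb E\|a\|_1}{2\sqrt N}=\frac{\operatorname{avg}\mathbb P(S_cS_{c'}>0)}{2\sqrt N}\ge\frac{1-2r}{2\sqrt N}.$$
If $N\ge900\bar\kappa^2$, then $2r\le6\bar\kappa/N\le1/(5\sqrt N)\le1/150$. It follows that $6\bar\kappa/N\le\Psi/2$. ∎
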